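# Exact Regret Exponents for Pareto-Set Information-Directed Sampling: Pareto Violations & Set Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Pareto set is the right information target for a learner that only wants to avoid dominated actions. Elahi, Kocaoglu and Ghasemi proposed Pareto-IDS, which uses this target, and bounded its Bayesian Pareto-violation regret by $O(\sqrt T)$ under uniform predictive separation. We determine its exact regret exponent for $K$ independent standard Gaussian arms and $d\ge2$ objectives, with no separation assumption. The regret is $T^{\alpha_{K,d}+o(1)}$, where $\alpha_{K,d}$ is given by a Euclidean covering problem. The exponent is zero for two arms and positive for three or more. It equals $1/(2d+2)$ for three arms and $(K-2)/(4K-6)$ for two objectives, and it tends to $1/4$ as $K$ grows. We also show that Pareto-IDS does not learn the Pareto set at any polynomial rate. The polynomial regret is caused by the information target: with the same loss and the full parameter as target, the regret is $O(\log^3T)$.

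## 1 Introduction

A treatment can be effective but harmful, and a recommendation can be engaging but unfair. Multi-objective bandits model such choices with vector rewards. An action belongs to the Pareto set if no other action matches it in all objectives and beats it in one. Pareto-violation regret counts the rounds spent outside this set.

Earlier work mostly concerns gap-based Pareto regret (Drugan and Nowé, 2013; Xu and Klabjan, 2023) or identification of the Pareto set (Auer et al., 2016; Saerens et al., 2026). Guan and Xu (2026) obtain logarithmic instance-dependent regret by certifying a single Pareto-optimal arm. Elahi, Kocaoglu and Ghasemi (2026), whose paper is the closest to ours, study Bayesian violation regret through information-directed sampling (IDS; Russo and Van Roy, 2018). Since the loss is a function of the Pareto set, their algorithm Pareto-IDS takes that set as its target. Their Theorem 3 gives regret $O(T^{(1+\beta)/2})$ when predictive separation decays no faster than $t^{-\beta}$ along every history. Their lower bound stays bounded as $T$ grows, so it leaves the growth of the algorithm's regret open.

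In scalar problems, the choice of learning target is discussed by Lu et al. (2021). Hao, Lattimore and Qin (2022) prove a lower bound for a contextual form of IDS under a constructed prior. Kirschner et al. (2021) obtain asymptotic optimality with a surrogate information gain. To our knowledge, neither a polynomial lower bound nor an upper bound below $\sqrt T$ was known for Pareto-IDS.

We show that Pareto-IDS is distracted by near-ties. An arm close to the boundary of the dominated region supplies information about the Pareto set for a long time. That information does not help certify any arm as safe. While it is available, IDS neglects the clearly dominated arms whose samples would complete a certificate. Our contributions are these.

- We prove matching lower and upper bounds on the regret exponent of Pareto-IDS for all $K,d\ge2$, under one fixed Gaussian prior (Theorem 1). We evaluate the exponent for $K=3$, for $d=2$, and as $K\to\infty$ (Proposition 1).
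- We prove that no estimator recovers the Pareto set from a Pareto-IDS run at a polynomial rate (Theorem 2).
- We prove that the parameter target gives polylogarithmic violation regret (Theorem 3). A target that determines the loss exactly can therefore be polynomially worse than a finer one.

## 2 Problem Setup and Preliminaries

Fix $K\ge2$ arms and $d\ge2$ objectives. The means $\theta_1,\dots,\theta_K$ are independent $\mathcal N(0,I_d)$ vectors. Pulling arm $a$ in round $t$ reveals $Y_{t,a}$, which is $\theta_a$ plus independent $\mathcal N(0,I_d)$ noise. Vector inequalities and positive parts are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Arm $b$ dominates $a$ if $\theta_b\ge\theta_a$ and $\theta_b\ne\theta_a$. The set of undominated arms is $\mathcal S^*$.

Write $\mathbb P_t,\mathbb E_t$ for conditioning on the history $\mathcal H_t$ before round $t$. Let $n_a=n_{t,a}$ be one plus the number of earlier pulls of $a$, and let $\hat\theta_a$ be the sum of its rewards divided by $n_a$. Under $\mathbb P_t$ the means are independent, with $\theta_a\sim\mathcal N(\hat\theta_a,I_d/n_a)$. Define
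$$\Delta_t(a)=\mathbb P_t(a\notin\mathcal S^*),\qquad \delta_t=\min_a\Delta_t(a),\qquad u_t(a)=\min\{\Delta_t(a),1-\Delta_t(a)\}>0.$$
Let $H_t$ be the entropy of $\mathcal S^*$ under $\mathbb P_t$. Let $I_t(a)$ and $I_t^\theta(a)$ be the mutual information under $\mathbb P_t$ of $Y_{t,a}$ with $\mathcal S^*$ and with $\theta$, respectively. Data processing and telescoping give
$$I_t(a)\le I^\theta_t(a)=\tfrac d2\log(1+1/n_a),\qquad \sum_{t\le T}I_t^\theta(A_t)\le\Gamma_T:=\tfrac{Kd}2\log(T+1).\tag{1}$$

Extend $\Delta_t$ and $I_t$ linearly to distributions over arms. **Pareto-IDS** (Algorithm 2 of Elahi et al.) draws $A_t$ from a distribution $\pi_t$ minimizing $\Delta_t(\pi)^2/I_t(\pi)$. We allow any measurable tie-breaking rule. Put
$$\ell_t=\Delta_t(\pi_t),\qquad g_t=I_t(\pi_t),\qquad \lambda_t=g_t/\ell_t .$$
Thus $\lambda_t$ is the information obtained per unit of loss. The Bayesian violation regret is
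$$V_T=\mathbb E\sum_{t\le T}\mathbb 1\{A_t\notin\mathcal S^*\}=\mathbb E\sum_{t\le T}\Delta_t(A_t)=\mathbb E\sum_{t\le T}\ell_t .$$

Constants $c,C>0$ may change between lines. They may depend on $K$, $d$ and objects fixed in a proof, but never on $T$ or the history. We write $\Phi,\varphi$ for the standard normal distribution function and density. For $X\sim\mathcal N(0,I_d)$, $v\in\mathbb R^d$ and $\eta>0$, the one-dimensional tail bounds give
$$c_\eta e^{-(1+\eta)\|v_+\|^2/2}\le\mathbb P(X\ge v)\le e^{-\|v_+\|^2/2}.\tag{2}$$

## 3 Learning with the Pareto Set as the Information Target

The information gain $I_t(a)$ has no simple formula. However, the event that a given arm is Pareto optimal is monotone in each coordinate of $\theta$. We can therefore control information gain through Gaussian influences, in the spirit of Keller, Mossel and Sen (2012). Let $\chi(p)=p\log(2^Ke/p)$, which is increasing on $(0,1]$.

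**Lemma 1 (Influences and information gain).** *Fix a history and an arm $a$. Put $X_{bj}=\sqrt{n_b}(\theta_{bj}-\hat\theta_{bj})$ and $\iota_{bj}=|\mathbb E_t[X_{bj}\mathbb 1\{a\in\mathcal S^*\}]|$. Then:*

*(a)* $u_t(a)\le4\sum_{b,j}\iota_{bj}$.

*(b)* $\sqrt{n_a}\,\iota_{aj}=\sum_{b\ne a}\sqrt{n_b}\,\iota_{bj}$ *for each $j$.*

*(c)* $\iota_{bj}^2\le4u_t(a)\,n_b\,I_t(b)$ *for all $b,j$.*

*(d)* $\iota_{bj}\le\mathbb E_t\,\varphi\big(\sqrt{n_b}(\theta_{aj}-\hat\theta_{bj})\big)$ *for $b\ne a$.*

*(e)* $I_t(a)\le\chi(1-\Delta_t(a))$.

By (a) and (c), some arm is informative, so $\lambda_t>0$. The next lemma shows that this one number constrains the posterior of every arm.

**Lemma 2 (Optimality conditions).** *At every history and for every arm $a$,*
$$I_t(a)\le\lambda_t\big(2\Delta_t(a)-\ell_t\big),\quad\text{with equality if }\pi_t(a)>0.\tag{3}$$
*Consequently $\ell_t\le2\delta_t$. Moreover, with $C_0=128K^2d^2$,*
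$$u_t(a)\le C_0\lambda_tn_a,\qquad 1-\Delta_t(a)\le C_0\lambda_t\,\frac{n_a^2}{\min_bn_b}.\tag{4}$$

Condition (3) and the bound $\ell_t\le2\delta_t$ are standard for IDS (Russo and Van Roy, 2018; Kirschner et al., 2021). The bounds (4) are specific to the Pareto-set target.

We now define the covering problem. For a finite set $B\subset\mathbb R^d$, let
$$D(B)=\{x:x\le b\text{ for some }b\in B\},\qquad r(z)=\operatorname{dist}\big(z,\mathbb R^d\setminus D(B)\big).$$
A *configuration* is a pair $(B,Z)$ of nonempty finite subsets of $\mathbb R^d$ with $r(z)>0$ for all $z\in Z$. Define
$$\rho(B,Z)=\max_{b\in B}\min_{z\in Z}\frac{\|(b-z)_+\|^2}{r(z)^2},\qquad \rho_{K,d}=\inf_{|B|+|Z|\le K-1}\rho(B,Z),$$
with $\rho_{2,d}=\infty$. The denominator is the squared distance that $z$ must move to escape domination by $B$. The numerator is the squared distance that it must move to dominate $b$.

**Theorem 1 (Exact regret exponent).** *For all $K,d\ge2$, Pareto-IDS satisfies*
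$$\lim_{T\to\infty}\frac{\log V_T}{\log T}=\alpha_{K,d}:=\frac1{2(1+\rho_{K,d})}.$$

The exponent arises as follows. Place $K-1$ arms near a configuration with ratio $\rho$. Place the last arm within $R^{-1/2}$ of the boundary of $D(B)$, an event of prior probability of order $R^{-1/2}$. Until that arm has been pulled $R$ times, it keeps $\lambda_t$ above roughly $1/R$. IDS then stops sampling an arm in $Z$ once its probability of being Pareto optimal falls to about $1/R$. This leaves every arm with violation probability at least about $R^{-\rho}$. The resulting regret is $R^{-1/2}\min\{R,TR^{-\rho}\}$, which is largest at $R=T^{1/(1+\rho)}$.

The upper bound reverses this reasoning by extracting a configuration from an arbitrary posterior that satisfies (4). Both proofs are in the appendix.

**Proposition 1 (Values of the covering constant).** *Let $K\ge3$.*

*(i)* $\lceil d/(K-2)\rceil\le\rho_{K,d}\le d$.

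*(ii) If $n\ge1$ is an integer and $K-2\ge\binom{n+d-2}{d-1}$, then $\rho_{K,d}\le1+(d-1)/n$.*

*(iii)* $\rho_{K,2}=(K-1)/(K-2)$.

Together, Theorem 1 and Proposition 1 give the following exponents.

| Model | Exponent $\alpha_{K,d}$ |
|---|---|
| $K=2$ | $0$ |
| $K=3$ | $1/(2d+2)$ |
| $d=2$ | $(K-2)/(4K-6)$ |
| any $K\ge3$ | between $1/(2d+2)$ and $1/4$ |
| $K\to\infty$, $d$ fixed | tends to $1/4$ |

One might expect this regret to buy an accurate estimate of the Pareto set. The next result rules that out.

**Theorem 2 (No polynomial recovery rate).** *Let $K,d\ge2$ and $\eta>0$. For all sufficiently large $T$, every possibly randomized estimator $\hat S$ based on the Pareto-IDS history $\mathcal H_T$ satisfies $\mathbb P(\hat S\ne\mathcal S^*)\ge T^{-\eta}$.*

The proof uses the same near-tie with no clearly dominated arm. IDS then certifies a safe arm quickly, and $\ell_t\le2\delta_t$ prevents it from paying to resolve the tie. For Pareto Thompson Sampling, Elahi et al. prove recovery error $O((\log T/T)^{1/4})$ in their categorical and conjugate Gaussian models. Theorem 2 excludes any guarantee of this form for Pareto-IDS in our model.

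## 4 Learning with the Parameter as the Information Target

We now keep the violation loss and minimize $\Delta_t(\pi)^2/I_t^\theta(\pi)$. Elahi et al. use this denominator only for gap-based regret.

**Theorem 3.** *This policy has $V_T=O(\log^3T)$ for $d=2$ and $V_T=O(\log^2T)$ for $d\ge3$.*

Parameter information does not collapse when an arm becomes clearly dominated. Condition (3) therefore forces $n_a\ge1/(4\lambda_t)$ for every arm, so no arm is neglected. The rest of the proof combines the one-arm certification idea of Guan and Xu (2026) with an average over small gaps, as in Lai (1987). The role of Theorem 3 is to isolate the cause of the lower bound: for every $K\ge3$, changing only the target removes a power of $T$.

## 5 Conclusion

For independent Gaussian arms, the regret exponent of Pareto-IDS is exactly $\alpha_{K,d}$. It is below the exponent $1/2$ of the earlier guarantee, but positive whenever $K\ge3$. The algorithm also fails to learn its own target at a polynomial rate, while the parameter target gives polylogarithmic regret.

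These results concern exact information gains, fixed $K$ and $d$, and $T\to\infty$. They do not conflict with the finite-horizon experiments of Elahi et al. We have not evaluated $\rho_{K,d}$ in closed form when $K\ge4$ and $d\ge3$, and we have not treated Bernoulli rewards.

## A Technical Appendices

### A.1 Proof of Lemma 1

The $X_{bj}$ are independent standard normals under $\mathbb P_t$. Almost surely, $\mathbb 1\{a\in\mathcal S^*\}$ equals
$$f=\mathbb 1\{\forall b\ne a\ \exists j:\theta_{aj}>\theta_{bj}\}.$$
This function is nondecreasing in each $X_{aj}$ and nonincreasing in every other variable.

**Parts (a) and (d).** Fix all variables except $X_{bj}$. Then $f$ is constant or jumps at a single threshold $x$. In the second case, its conditional covariance with $X_{bj}$ has absolute value $\varphi(x)$, and its conditional variance is $\Phi(x)\Phi(-x)\le2\varphi(x)$. The sign of the covariance depends only on whether $b=a$. The Efron–Stein inequality therefore gives
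$$u_t(a)/2\le\operatorname{Var}_tf\le2\sum_{b,j}\iota_{bj}.$$
For $b\ne a$, the only possible jump is at $\theta_{bj}=\theta_{aj}$, which gives (d).

**Part (b).** The derivative of $\mathbb E_tf$ with respect to $\hat\theta_{bj}$ is $\sqrt{n_b}\,\mathbb E_t[X_{bj}f]$. Translating coordinate $j$ of all arms leaves $f$ unchanged, so these derivatives sum to zero over $b$. Their signs give (b).

**Part (c).** Let $F$ be the less likely of $\{f=0\}$ and $\{f=1\}$, so that $\mathbb P_t(F)=u:=u_t(a)$. Conditioning on $F$ shifts the mean of $Y_{t,b,j}$ by $\iota_{bj}/(u\sqrt{n_b})$ in absolute value. Under $\mathbb P_t$, this reward is Gaussian with variance at most 2. The Donsker–Varadhan inequality with linear test functions shows that the divergence of its conditional law from this Gaussian is at least $\iota_{bj}^2/(4u^2n_b)$. The mutual information between $f$ and $Y_{t,b,j}$ is at least $u$ times that divergence. Data processing gives (c).

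**Part (e).** Let $S'$ be the Pareto set of the arms other than $a$. Under $\mathbb P_t$ it is independent of $Y_{t,a}$, so $I_t(a)$ is at most the conditional entropy of $\mathcal S^*$ given $S'$. We have $\mathcal S^*=S'$ unless $a\in\mathcal S^*$. Fano's inequality gives (e). ∎

### A.2 Proof of Lemma 2

Differentiate $2\log\Delta_t(\pi)-\log I_t(\pi)$ at $\pi_t$ toward the point mass at $a$. The derivative is
$$2\Delta_t(a)/\ell_t-1-I_t(a)/g_t.$$
It is nonnegative by optimality, and its $\pi_t$-average is zero. This proves (3). Since $I_t(a)\ge0$, it also proves $\ell_t\le2\delta_t$. The same argument applies with $I_t^\theta$ in place of $I_t$.

For (4), write $u=u_t(a)$. By (3) and Lemma 1(c), $\iota_{bj}^2\le8u\lambda_tn_b\Delta_t(b)$ for all $b,j$. Choose $(b,j)$ maximizing $\iota_{bj}$. Part (a) gives $\iota_{bj}\ge u/(4Kd)$. Part (b) gives $\sqrt{n_b}\iota_{bj}\le\sqrt{n_a}\iota_{aj}$, so maximality implies $n_b\le n_a$. Hence $u\le C_0\lambda_tn_a$.

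For the same pair,
$$\frac{n_b}{n_a}\cdot\frac{u^2}{16K^2d^2}\le\iota_{aj}^2\le8u\lambda_tn_a\Delta_t(a).$$
The second bound follows because $u\ge\Delta_t(a)(1-\Delta_t(a))$. ∎

### A.3 A near-tie construction

Let $B$ consist of mutually non-dominating points, with a unique maximizer $b^\circ$ of the first coordinate. Either let $(B,Z)$ be a configuration with $|B|+|Z|\le K-1$, or let $|B|=K-1$ and $Z=\emptyset$. Assign reference points $\mu_a$ to the arms as follows.

- One *front arm* is placed at each point of $B$.
- One arm $h$ is placed at $b^\circ-(0,1,\dots,1)$.
- The remaining *inner arms* are placed at points of $Z$, using each point at least once.

We denote front and inner arms by their reference points. For small $\epsilon>0$, put $s=\epsilon\sqrt d$ and $Q_a=\{\|\theta_a-\mu_a\|_\infty\le2\epsilon\}$. Each front point exceeds every other reference point in some coordinate, and each inner point lies strictly below a front point. We can therefore choose $\epsilon<1/2$ so that:

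- on $\bigcap_aQ_a$, all front arms are Pareto optimal and all inner arms are dominated;
- $\mu_{a1}<b^\circ_1-2\epsilon$ for $a\notin\{h,b^\circ\}$;
- $7s<r(z)$ for all $z\in Z$.

For $R\ge1$, let $\Theta_R$ be the set of parameters $\vartheta$ satisfying
$$\max_a\|\vartheta_a-\mu_a\|_\infty\le\epsilon,\qquad|\vartheta_{h1}-\vartheta_{b^\circ1}|\le R^{-1/2}.$$
Its prior probability is at least $cR^{-1/2}$. Fix $\vartheta\in\Theta_R$, and write $\mathbb P_\vartheta$ for the law of the run when the true parameter is $\vartheta$. The posterior $\mathbb P_t$ is still computed from the Gaussian prior. All constants below are uniform in $R$ and $\vartheta$.

Generate each arm's noise sequence in advance. The law of the iterated logarithm gives a function $\omega(n)=C(\log en)^{1/4}$ with the following property. With $\mathbb P_\vartheta$-probability at least $3/4$, the event
$$G_t=\big\{\|\hat\theta_a-\vartheta_a\|_\infty\le\omega(n_a)/\sqrt{n_a}\ \text{ for all }a\big\}$$
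holds in every round. Put $G=\bigcap_tG_t$, and let $\nu_t$ be the smallest $n_b$ among the front arms.

**Lemma 3.** *There are a constant $c_1>0$ and a sequence $\sigma_T=T^{-o(1)}$ such that the following hold on $G_t$ for $t\le T$.*

*(i) For every arm, $\mathbb P_t(Q_a)\ge c$ and $\mathbb P_t(Q_a^c)\le Ce^{-cn_a}$.*

*(ii) We have $\lambda_t\ge c_1/\nu_t^2$, and $\Delta_t(z)\ge c_1$ for every inner arm $z$.*

*(iii) If $n_h\le R$, then $u_t(h)\ge\sigma_T$.*

*(iv) For every inner arm $z$,*
$$\max\{1-\Delta_t(z),\,I_t(z)\}\le Ce^{-c\nu_t}+Ce^{-n_z(r(z)-6s)^2/2}.$$

*Proof.* (i) The posterior means are bounded on $G_t$. Once $n_a$ exceeds a constant, $\|\hat\theta_a-\mu_a\|_\infty\le3\epsilon/2$, and Gaussian tail bounds give both claims. The finitely many smaller values of $n_a$ only affect the constants.

(ii) By independence, $\mathbb P_t(\bigcap_aQ_a)\ge c$. Thus $\Delta_t(z)\ge c$ for inner arms and $1-\Delta_t(b)\ge c$ for front arms. Apply the second bound in (4) to the least-sampled front arm.

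(iii) Put $x=\vartheta_{b^\circ}$. Arm $h$ is dominated if $\theta_h<x<\theta_{b^\circ}$. It is Pareto optimal if $\theta_{h1}>x_1>\theta_{a1}$ for all $a\ne h$. Each of these events is an intersection of at most $Kd$ independent one-coordinate events. Since $R^{-1/2}\le n_h^{-1/2}$, each one-coordinate event has posterior probability at least $\Phi(-\omega(T)-1)$. Take $\sigma_T=\Phi(-\omega(T)-1)^{Kd}=e^{-O(\sqrt{\log T})}$.

(iv) Suppose that $Q_b$ holds for all front arms and that $\|\theta_z-z\|<r(z)-2s$. Then $\theta_z+2\epsilon\mathbf 1$ is interior to $D(B)$, so arm $z$ is dominated. Once $n_z$ exceeds a constant, $\|\hat\theta_z-z\|\le2s$, and hence
$$1-\Delta_t(z)\le Ce^{-c\nu_t}+\mathbb P\big(\|X\|\ge\sqrt{n_z}(r(z)-4s)\big)\le Ce^{-c\nu_t}+Ce^{-n_z(r(z)-5s)^2/2}.$$
Enlarging $C$ covers the smaller values of $n_z$. Finally apply Lemma 1(e), using $\chi(p)\le C_\eta p^{1-\eta}$ with $\eta$ small. ∎

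### A.4 Proof of Theorem 1: lower bound

For $K=2$, it suffices that $V_T\ge V_1>0$. Let $K\ge3$, fix $\rho>\rho_{K,d}$, and choose a configuration with $|B|+|Z|\le K-1$ and $\rho(B,Z)<\rho$. Raise one maximizer of the first coordinate slightly to make it unique, and then delete the dominated points of $B$. The strict inequality is preserved.

Use the construction of Appendix A.3. Take $\epsilon$ small enough that every $b\in B$ has some $z\in Z$ with
$$\big(\|(b-z)_+\|+6s\big)^2<\rho\,\big(r(z)-7s\big)^2.\tag{5}$$
Set $R=T^{1/(1+\rho)}$ and $W=\sum_{t\le T}\Delta_t(A_t)$. Fix $\vartheta\in\Theta_R$, and let $T$ be large.

**Step 1: Few rounds have constant information gain.** Choose a constant $\nu_0$ such that the first term in Lemma 3(iv) is at most $\min\{1/8,\,c_1/(4\nu_t^2)\}$ whenever $\nu_t\ge\nu_0$. Put $g_0=c_1^2/\nu_0^2$, and let $J$ count the rounds $t\le T$ with $g_t\ge g_0$.

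By (1), $I_t(a)\le d/(2n_a)$. In each counted round, $\pi_t$ therefore gives probability at least $g_0/d$ to the arms with $n_a\le d/g_0$. There are at most $Kd/g_0$ pulls of such arms in total. Hence $\mathbb E_\vartheta J\le Kd^2/g_0^2$, and the event
$$G'=G\cap\{J\le4Kd^2/g_0^2\}$$
has probability at least $1/2$. We show that $W\ge\sigma_T\lfloor R\rfloor$ on $G'$.

**Step 2: The near-tie keeps $\lambda_t$ large.** If $n_{T,h}>R$, each of the first $\lfloor R\rfloor$ pulls of $h$ contributes at least $\sigma_T$ to $W$, by Lemma 3(iii). We may therefore assume that $n_h\le R$ in every round $t\le T$. Lemma 3(iii) and (4) then give
$$\lambda_t\ge\sigma_T/(C_0R)\qquad\text{for all }t\le T.\tag{6}$$

**Step 3: Inner arms receive few pulls.** Put $N_z=2\log R/(r(z)-7s)^2$. Suppose that an inner arm $z$ is pulled in round $t$ with $n_z\ge N_z$. Equality holds in (3), so
$$I_t(z)=\lambda_t\big(2\Delta_t(z)-\ell_t\big).\tag{7}$$

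First suppose that $\nu_t\ge\nu_0$. By Lemma 3(ii), the first term in Lemma 3(iv) is at most $\min\{1/8,\lambda_t/4\}$. The second is at most $CR^{-1-c}$, which by (6) is at most $\min\{1/8,\lambda_t/8\}$. Thus $\Delta_t(z)\ge3/4$ and $I_t(z)\le3\lambda_t/8$. Since $\ell_t\le1$, this contradicts (7).

Therefore $\nu_t<\nu_0$, and so $\lambda_t\ge c_1/\nu_0^2$. Now (7) and (1) give
$$2\Delta_t(z)-\ell_t\le\frac{d\nu_0^2}{2c_1N_z}\le c_1 .$$
As $\Delta_t(z)\ge c_1$, we obtain $\ell_t\ge c_1$ and $g_t=\lambda_t\ell_t\ge g_0$. Every such pull is thus counted by $J$. It follows that $n_z\le N_z+C$ throughout the run.

**Step 4: No arm becomes safe.** Fix a front arm $b$ and an inner arm $z$ satisfying (5). Arm $b$ is dominated if $Q_b$ holds and $\theta_z\ge b+3\epsilon\mathbf 1$. The standardized threshold for the second event is $v=\sqrt{n_z}(b+3\epsilon\mathbf 1-\hat\theta_z)$. Since $\omega(T)=o(\sqrt{N_z})$,
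$$\|v_+\|\le\sqrt{n_z}\big(\|(b-z)_+\|+4s\big)+\sqrt d\,\omega(T)\le\sqrt{N_z}\big(\|(b-z)_+\|+5s\big).$$
Independence, Lemma 3(i), inequality (2) with small $\eta$, and (5) give
$$\Delta_t(b)\ge c\exp\Big(-\tfrac12N_z\big(\|(b-z)_+\|+6s\big)^2\Big)\ge R^{-\rho}.$$
By Lemma 3(ii)–(iii), the inner arms and $h$ also have violation probability at least $R^{-\rho}$. Hence $W\ge TR^{-\rho}=R$.

**Step 5: Average over the prior.** Since $V_T=\mathbb EW$ and $W\ge0$,
$$V_T\ge cR^{-1/2}\cdot\tfrac12\sigma_T\lfloor R\rfloor=T^{1/(2+2\rho)-o(1)}.$$
Letting $\rho\downarrow\rho_{K,d}$ completes the proof. ∎

### A.5 Proof of Theorem 1: upper bound

Fix $0<\rho<\rho_{K,d}$, and let $T$ be large. Put $L=\log T$. The symbol $\Lambda$ denotes a factor of the form $CL^C$, which may change between lines.

We use two measures of closeness between arms:
$$m=1\wedge\min_{a\ne b,\,j}|\theta_{aj}-\theta_{bj}|,\qquad\gamma=1\wedge\min_{a\ne b}\|\theta_a-\theta_b\|_\infty .$$
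Under the prior,
$$\mathbb P(m\le x,\ \gamma\le y)\le Cxy^{d-1}\qquad(0<x\le y\le1).\tag{8}$$
Indeed, for $y<1$ the event requires a difference of size at most $x$ in one coordinate, and a difference of size at most $y$ in each other coordinate. The coordinates are independent, so a union bound gives (8). For $y=1$, use $\mathbb P(m\le x)\le Cx$.

Let $x_t$ and $y_t$ be the smallest elements of $\{1,\frac12,\frac14,\dots\}$ with $\mathbb P_t(m\le x_t)\ge3/4$ and $\mathbb P_t(\gamma\le y_t)\ge3/4$, respectively. Then $x_t\le y_t$, and
$$\mathbb P_t(m>x_t/2)>\tfrac14,\qquad\mathbb P_t(\gamma>y_t/2)>\tfrac14,\qquad\mathbb P_t(m\le x_t,\gamma\le y_t)\ge\tfrac12.\tag{9}$$

**Lemma 4.** *Suppose that $t\le T$ and $\lambda_t\ge T^{-4}$. Then $H_t\le\Lambda\lambda_t/x_t^2$, and at least one of the following holds.*

*(I)* $H_t\le\Lambda\lambda_t/y_t^2$.

*(II)* $\delta_t\le\Lambda(\lambda_t/y_t^2)^\rho$.

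*(III)* $K\ge3$, $\ \delta_t\le\Lambda\lambda_t/y_t^2$, *and* $y_t^4\le\Lambda\lambda_t$.

*Proof.* We omit the subscript $t$, except on $\mathbb P_t$.

**Step 1: Split the arms by sample size.** Let $v\in\{x,y\}$. One of the $K+1$ intervals $(L^{4i}/v^2,L^{4i+4}/v^2]$, $1\le i\le K+1$, contains no $n_a$. Write it as $(n_0,L^4n_0]$. Call an arm *light* if $n_a\le n_0$ and *heavy* otherwise. Put
$$w=\frac1{L\sqrt{n_0}}\le\frac v{L^3},\qquad q=C_0\lambda n_0,\qquad\zeta=2Kd\,e^{-L^2/2}.$$
Then $T^{-4}\le q\le\Lambda\lambda/v^2$, and $\zeta$ decays faster than every power of $T$. By (4), each light arm has $u(a)\le q$. Let $E$ be the event that $\|\theta_a-\hat\theta_a\|_\infty\le w$ for all heavy arms. Since $\sqrt{n_a}\,w\ge L$ for these arms, $\mathbb P_t(E^c)\le\zeta$.

The set $\mathcal S^*$ is determined by its $K$ membership indicators, so $H\le\sum_a\chi(u(a))$. Therefore
$$\max_au(a)\le Cq\quad\Longrightarrow\quad H\le\Lambda\lambda/v^2.\tag{10}$$

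**Step 2: Bound the entropy at scale $x$.** Take $v=x$. By (9), $E$ intersects $\{m>x/2\}$. Hence distinct heavy arms satisfy $|\hat\theta_{aj}-\hat\theta_{bj}|\ge x/2-2w\ge2w$ for every $j$.

Fix a heavy arm $a$ and consider its influences from Lemma 1.

- For heavy $b\ne a$, part (d) gives $\iota_{bj}\le\zeta+\varphi(L)\le2\zeta$.
- For light $b$, part (c) and (3) give $\iota_{bj}\le\sqrt{u(a)q}$.
- Part (b) and $n_b\le T$ then give $\iota_{aj}\le K\sqrt{u(a)q}+2K\sqrt T\zeta$.

Since $\sqrt T\zeta\le q$, part (a) yields $u(a)\le C\sqrt{u(a)q}+Cq$. Thus $u(a)\le Cq$, and (10) proves the first claim.

**Step 3: Treat light arms that may be optimal.** From now on take $v=y$. Let $q_0<1/2$ be a small constant, specified in Step 5. If $q\ge q_0$, or if all arms are light, then (10) gives (I). Assume that neither holds.

Suppose that a light arm $a$ has $\Delta(a)\le1/2$. Then $\delta\le q$, and (4) gives
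$$\tfrac12\le C_0\lambda\,n_a^2/\min_bn_b\le C_0\lambda n_0^2 .$$
Hence $y^4\le\Lambda\lambda$. If $K=2$, the other arm is heavy, so $n_a=\min_bn_b$ and the first inequality would give $q\ge1/2$. Thus $K\ge3$ and (III) holds.

In the remaining case, every light arm has $\mathbb P_t(a\in\mathcal S^*)\le q$. Let $E'$ be the event that $E$ holds and no light arm is Pareto optimal. Then $\mathbb P_t(E')\ge1-(K+1)q$. On $E'$, every dominated arm is dominated by a heavy arm.

**Step 4: Order the heavy arms.** By the pigeonhole principle, choose $w'\in[2w,Cw]$ such that no difference $\hat\theta_{aj}-\hat\theta_{bj}$ lies in $(w',2w']$. For heavy arms, write $a\preceq b$ if $\hat\theta_a\le\hat\theta_b+w'\mathbf 1$.

This relation is transitive by the choice of $w'$. It is antisymmetric because $E$ intersects $\{\gamma>y/2\}$, which gives $\|\hat\theta_a-\hat\theta_b\|_\infty\ge y/2-2w>w'$ for $a\ne b$. Let $M$ be its set of maximal elements. On $E$, no heavy arm dominates an arm in $M$.

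If all heavy arms lie in $M$, then $\mathcal S^*=M$ on $E'$, and (10) gives (I). If there is no light arm, then $\delta\le\zeta\le q^\rho$, which gives (II). Otherwise define the nonempty sets
$$B=\{\hat\theta_b+(w+w')\mathbf 1:b\in M\},\qquad Z=\{\hat\theta_a:a\text{ light}\}.$$
Some heavy arm lies outside $M$, so $|B|+|Z|\le K-1$.

**Step 5: Apply the covering constant.** Choose $\eta>0$ with $(1+\eta)\rho<\rho_{K,d}$. Fix a light arm $a$ and put $r_a=r(\hat\theta_a)$. On $E'$ we have $\theta_a\in D(B)$. The complement of $D(B)$ is upward closed, so $\mathbb P_t(\theta_a\ge p)\le(K+1)q$ for every $p\notin D(B)$. Apply (2) and let $\|p-\hat\theta_a\|$ approach $r_a$. This gives
$$e^{-(1+\eta)n_ar_a^2/2}\le(K+1)q/c_\eta.\tag{11}$$
Choose $q_0$ small enough that (11) forces $n_ar_a^2\ge1$. Then $(B,Z)$ is a configuration, and $w\le r_a/L$ for every light arm.

Since $\rho(B,Z)\ge\rho_{K,d}$, there is $b\in M$ such that, for every light $a$,
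$$\|(\hat\theta_b-w\mathbf 1-\hat\theta_a)_+\|\ge\sqrt{\rho_{K,d}}\;r_a-Cw\ge\sqrt{(1+\eta)\rho}\;r_a .$$
On $E$, only a light arm can dominate $b$. By (2) and (11),
$$\Delta(b)\le\zeta+\sum_{a\text{ light}}\mathbb P_t(\theta_a\ge\hat\theta_b-w\mathbf 1)\le\zeta+Cq^\rho .$$
This gives (II). ∎

We now sum the losses over time.

**Step 6: A local information budget.** Put $\bar H_t=H_t+T^{-4}$. Since $\mathbb E_tH_{t+1}=H_t-g_t$, Jensen's inequality gives $\mathbb E_t\log\bar H_{t+1}\le\log\bar H_t-g_t/\bar H_t$. Telescoping from any stopping time $\tau$ yields
$$\mathbb E\sum_{t=\tau}^T\Big(\frac{g_t}{\bar H_t}+\frac1T\Big)\le CL\,\mathbb P(\tau\le T).\tag{12}$$

**Step 7: A one-round bound.** Suppose that $\lambda_t\ge T^{-4}$. Put $U=\ell_t/(g_t/\bar H_t+1/T)$, and omit the subscript $t$. We have $U\le\bar H/\lambda$ and $U\le2T\delta$. In particular, $\lambda\le C/U$, and Lemma 4 gives $Ux^2\le\Lambda$. Its three cases give the following bounds.

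- In case (I), $Uy^2\le\Lambda$.
- In case (II), $U\le\Lambda T(Uy^2)^{-\rho}$, so $(Uy^2)^{1+\rho}\le\Lambda T$.
- In case (III), $U^2y^2\le\Lambda T$ and $Uy^4\le\Lambda$. For $d\ge3$ we use the second bound. For $d=2$ we multiply the two to get $(Uy^2)^3\le\Lambda T$, and note that $\rho<2$ by Proposition 1(i).

In every case, $Uy^{2(d-1)}\le\Lambda T^{1/(1+\rho)}$. Multiplying by $Ux^2\le\Lambda$ and taking square roots gives
$$\ell_t\le\frac{\Lambda\,T^{1/(2+2\rho)}}{x_t\,y_t^{d-1}}\Big(\frac{g_t}{\bar H_t}+\frac1T\Big).\tag{13}$$

**Step 8: Sum over scales.** If $\lambda_t<T^{-4}$, then (4) gives $u_t(a)\le C_0T^{-3}$ for all arms. Some arm has $1-\Delta_t(a)\ge1/K$, so $\ell_t\le2C_0T^{-3}$. Also,
$$\mathbb P(x_t<1/T)\le\tfrac43\,\mathbb P(m\le1/T)\le C/T .$$
These two kinds of round contribute $O(1)$ to $V_T$.

In the remaining rounds, $(x_t,y_t)$ takes $O(L^2)$ possible values. Fix one value $(x,y)$, and let $\tau$ be the first round in which it occurs. By (8) and (9), $\mathbb P(\tau\le T)\le Cxy^{d-1}$. By (12) and (13), the rounds with this value contribute at most $\Lambda T^{1/(2+2\rho)}$.

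Thus $V_T\le\Lambda T^{1/(2+2\rho)}$. Letting $\rho\uparrow\rho_{K,d}$ completes the proof. ∎

### A.6 Proof of Proposition 1

**Upper bounds.** Take $Z=\{0\}$ and
$$B=\big\{(\sqrt{i_1},\dots,\sqrt{i_d}):i_j\in\{1,2,\dots\},\ \textstyle\sum_ji_j=n+d-1\big\}.$$
This set has $\binom{n+d-2}{d-1}$ points. If $\|x\|^2<n$, the integers $\lfloor x_j^2\rfloor+1$ sum to at most $n+d-1$, so $x\in D(B)$. Hence $r(0)^2\ge n$ and $\rho(B,Z)\le(n+d-1)/n$. This proves (ii). Taking $n=1$ gives the upper bound in (i). Taking $d=2$ and $n=K-2$ gives the upper bound in (iii).

**Lower bound in (i).** If $b$ maximizes coordinate $j$ over $B$, then $b_j-z_j\ge r(z)$ for every $z\in Z$. Since $|B|\le K-2$, some $b$ maximizes at least $\lceil d/(K-2)\rceil$ coordinates.

**Lower bound in (iii).** Let $d=2$. Delete the dominated points of $B$, which does not increase the ratio, and put $\rho=\rho(B,Z)$. Order the points $b^1,\dots,b^k$ by increasing first coordinate. Their second coordinates then decrease, and $k\le K-2$. Define
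$$\xi_z(x)=(x-z)_+/r(z),\qquad F_z(x)=r(z)\big(\|\xi_z(x)\|^2-\rho\big).$$
Choose $z^i\in Z$ minimizing $F_z(b^i)$, and put $\xi^i=\xi_{z^i}(b^i)$. The minimum is nonpositive, so $\|\xi^i\|^2\le\rho$. The preceding paragraph gives $\xi^1_2\ge1$ and $\xi^k_1\ge1$. We claim that
$$(\xi^i_1)^2+(\xi^{i+1}_2)^2\ge1\qquad(1\le i<k).\tag{14}$$
Summing then gives $k\rho\ge k+1$, which proves (iii).

To prove (14), write $b,z$ for $b^i,z^i$ and $b',z'$ for $b^{i+1},z^{i+1}$. Swapping the two coordinates if necessary, assume that $\tau:=r(z')/r(z)\le1$.

The corner $p=(b_1,b_2')$ is not interior to $D(B)$, and neither is any point above it. Hence $\beta=\xi_z(p)$ and $\beta'=\xi_{z'}(p)$ both have norm at least 1. If (14) fails, then $\beta_1^2+(\beta_2')^2<1$. This forces $\beta_1'>\beta_1\ge0$ and $\beta_2>\beta_2'\ge0$.

Write $b=p+r(z')(0,v)$ and $b'=p+r(z')(v',0)$, with $v,v'>0$. Then
$$\xi_z(b)=(\beta_1,\beta_2+\tau v),\qquad\xi_z(b')\le(\beta_1+\tau v',\beta_2),$$
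$$\xi_{z'}(b')=(\beta_1'+v',\beta_2'),\qquad\xi_{z'}(b)\le(\beta_1',\beta_2'+v).$$

*Case 1: $\beta_2'+v\le\beta_2+\tau v$.* Expanding the squares gives
$$\begin{aligned}\frac{F_z(b)-F_z(b')}{r(z')}&\ge v(2\beta_2+\tau v)-v'(2\beta_1+\tau v')\\&>v(2\beta_2'+v)-v'(2\beta_1'+v')\ \ge\ \frac{F_{z'}(b)-F_{z'}(b')}{r(z')}.\end{aligned}$$
This contradicts $F_z(b)\le F_{z'}(b)$ and $F_{z'}(b')\le F_z(b')$.

*Case 2: $\beta_2'+v>\beta_2+\tau v$.* Now $0\le\xi_z(b')<(1-\tau)\xi_z(b)+\tau\xi_{z'}(b')$ in both coordinates. By convexity,
$$\|\xi_z(b')\|^2<(1-\tau)\rho+\tau\|\xi_{z'}(b')\|^2 .$$
This says that $F_z(b')<F_{z'}(b')$, contradicting the choice of $z'$. ∎

### A.7 Proof of Theorem 2

Use Appendix A.3 with $|B|=K-1$, $Z=\emptyset$ and $R=T^\eta$. Fix $\vartheta\in\Theta_R$ and put $L=\log T$. Call a round $t\le T$ *active* if $G_t$ holds and $L^2\le n_h\le R$. Given $\vartheta$, this is determined by $\mathcal H_t$.

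Consider an active round. If $\nu_t\ge L^2$, Lemma 3(i) gives $\delta_t\le\sum_a\mathbb P_t(Q_a^c)\le1/T$. If $\nu_t<L^2$, Lemma 3(ii) gives $\ell_t=g_t/\lambda_t\le CL^4g_t$. In both cases, Lemma 3(iii) yields
$$\pi_t(h)\le\frac{\ell_t}{\Delta_t(h)}\le\frac{2/T+CL^4g_t}{\sigma_T}.$$
By (1), $\mathbb E_\vartheta\sum_{t\le T}g_t\le\Gamma_T$. The expected number of pulls of $h$ in active rounds is therefore at most $T^{o(1)}$.

On $G\cap\{n_{T,h}>R\}$, there are at least $R-L^2-1$ such pulls. Markov's inequality gives $\mathbb P_\vartheta(G\cap\{n_{T,h}\le R\})\ge1/2$ for large $T$. On this event, $u_T(h)\ge\sigma_T$.

Given $\mathcal H_T$, any estimator misclassifies $h$ with probability at least $u_T(h)$. Hence
$$\mathbb P(\hat S\ne\mathcal S^*)\ge\mathbb E\,u_T(h)\ge cR^{-1/2}\sigma_T\ge T^{-\eta}.\qquad∎$$

### A.8 Proof of Theorem 3

Define $g_t$ and $\lambda_t$ using $I_t^\theta$. Let $y_t$ and $L$ be as in Appendix A.5, and let $T$ be large. Since $I_t^\theta(a)\ge1/(2n_a)$, condition (3) gives $n_a\ge1/(4\lambda_t)$ for every arm.

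Suppose that $\lambda_t\le c\,y_t^2/L$ for a sufficiently small constant $c$. Put $w=y_t/(12d)$. With posterior probability at least $1-1/T$, every arm satisfies $\|\theta_a-\hat\theta_a\|_\infty\le w$. By (9), distinct posterior means are therefore at $\ell_\infty$-distance at least $y_t/2-2w\ge y_t/3$.

Take an arm maximizing $\sum_j\hat\theta_{aj}$. Its posterior mean exceeds that of each other arm by at least $y_t/(3d)=4w$ in some coordinate. Hence $\delta_t\le1/T$. Combining this with the case $\lambda_t>c\,y_t^2/L$ gives, in every round,
$$\ell_t\le2/T+CL\,g_t/y_t^2 .$$

As in Appendix A.5, the rounds with $y_t<1/T$ contribute $O(1)$. For dyadic $y\ge1/T$, let $\tau$ be the first round with $y_t=y$. Inequality (8) with $x=y$ gives $\mathbb P(\tau\le T)\le Cy^d$. By (1), $\mathbb E\sum_{t=\tau}^Tg_t\le\Gamma_T\,\mathbb P(\tau\le T)$. Therefore
$$V_T\le C+CL^2\sum_{y\text{ dyadic},\ 1/T\le y\le1}y^{d-2}.$$
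The sum is $O(L)$ for $d=2$ and $O(1)$ for $d\ge3$. ∎
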